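# The Existence of Monomorphisms in Gm Is Undecidable for Finite-State Perfect-Information Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Streufert's category **Gm** of extensive-form games, a morphism is monic iff it is injective on runs, so a monomorphism can merge nodes. This paper shows that the characterization cannot be turned into a test for whether one game is a subobject of another. It constructs a single finite-state game, with perfect information, two players, and constant utilities, such that no algorithm decides which games of the same kind have a monomorphism into it. Now consider finite-state perfect-information games whose utilities depend only on the states visited infinitely often. For these, the existence of a monomorphism is $\Pi^0_1$-complete, the existence of a boundedly-many-to-one monomorphism is $\Sigma^0_1$-complete, and the existence of an at most $k$-to-one monomorphism is decidable. The least feasible $k$ has no computable bound. The lower bounds also hold for one-player games with discounted utility, at every discount factor in $(0,1)$.

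## 1. Introduction

### 1.1. Overview

Streufert 2026 characterizes monomorphisms twice. In the category **CLT** of continuously labeled trees, they are the morphisms that are injective on nodes (his Proposition 4.1). In the category **Gm** of games, they are the morphisms that are injective on runs (his Proposition 4.2). He separates the two conditions with a monomorphism that merges two nodes.

This paper measures the distance between the two conditions. Call the largest number of source nodes sent to one target node the *width* of a morphism. Consider perfect-information games generated by finite graphs, with utilities determined by the states that a run visits infinitely often. Table 1.1 gives the results for these games.

| Is there, from $\Gamma$ to $\Gamma'$, | Complexity | Proposition |
|---|---|---|
| a morphism? | decidable | 4.1(a) |
| a monomorphism of width at most a given $k$? | decidable | 4.1(b) |
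| a monomorphism of finite width? | $\Sigma^0_1$-complete | 4.2 |
| a monomorphism? | $\Pi^0_1$-complete | 4.2 |

*Table 1.1. Injectivity on nodes is the case $k=1$ of the second row.*

The central result is Proposition 3.4. It obtains both lower bounds with one fixed target, two players, and zero utilities. It also shows that the least width of a monomorphism can track the running time of an arbitrary halting machine. The same conclusions hold for one player with discounted utility.

The construction uses merged nodes as memory. The source nodes lying over one target node serve as the units of several counters. Injectivity on runs then has two effects. It keeps these nodes together when the target branches, and it forces each unit to be released eventually.

### 1.2. Placement in literature

The complexity of comparing finite games has been studied mainly for isomorphism, as in Gabarró, García, and Serna 2011. For infinite games with perfect information, ordinary simulation problems are decidable by Büchi and Landweber 1969.

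The closest undecidability results use resources that are absent here. Belardinelli, Dima, Malvone, and Tiplea 2020 (Theorem 5) treats bisimulation under imperfect information. Hutagalung, Hundeshagen, Kuske, Lange, and Lozes 2016 treats simulation with two unbounded buffers. Finkbeiner, Hahn, Lukert, Stenger, and Tentrup 2018 treats synthesis in which the input may impose temporal constraints on pairs of runs. In the present paper, information is perfect, every move is matched at once, and the only constraint on pairs of runs in the basic construction is injectivity. To the author's knowledge, this case has not been settled before.

Several tools are borrowed. Undecidability for counter machines with errors is due to Mayr 2003. For errors that leave counters too large, see Ouaknine and Worrell 2006 and Demri and Lazić 2009 (Theorem 2.9). The programs behind Proposition 3.2 adapt the budget technique of that literature. The upper bound uses rounds in the manner of Miyano and Hayashi 1984, and fixpoint arguments over well-quasi-orders in the manner of Baier, Bertrand, and Schnoebelen 2006 and Schnoebelen 2010. Games with many tokens on one automaton appear in Bertrand, Dewaskar, Genest, Gimbert, and Godbole 2019. The word "lossless" follows Huffman 1959.

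The new steps are the realization of faulty counters by monomorphisms (Proposition 3.3) and the reduction of the general problem to a monotone game (Lemma D.2).

### 1.3. Motivation and related research

A categorical account of games should say when one game sits inside another, and monomorphisms provide the standard answer. One might therefore hope to refine Streufert's characterization into a finite criterion, at least for finitely presented games with perfect information. The results here exclude this. No system of finite, mechanically checkable certificates can witness exactly the true instances, since those instances are not computably enumerable.

Two questions are left open. The first is decidability for one-player games with the utilities of Table 1.1. The second is the exact complexity under discounting, where only the lower bounds are proved.

### 1.4. Organization

Section 2 defines the problem and restates it in terms of labeled graphs. Sections 3 and 4 give the lower and upper bounds. Appendix A has two examples. Appendices B, C, and D contain the proofs for Sections 2, 3, and 4.

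## 2. Definition of the Problem

### 2.1. Finite-state games

A *graph* is a finite directed multigraph with an initial state. A state is *terminal* if no edge leaves it. A *path* is a finite or infinite sequence of consecutive edges that begins at the initial state. It may repeat states.

**Definition 2.1.** A *finite-state game* is a **Gm** game given by a graph, a player for each nonterminal state, and a utility function for each player. Its nodes are the finite paths. The actions at a node are the edges leaving its last state, and that state's player controls the node. Every information set is a singleton.

Thus "finite-state" always includes perfect information, and runs are identified with maximal paths. Two kinds of utility will be used.

Utilities are *regular* if $U_i(Z)=u_i(\mathrm{Inf}(Z))$ for a finite table $u_i$ of rational numbers. Here $\mathrm{Inf}(Z)$ is the set of states that $Z$ visits infinitely often, with a finite run regarded as staying forever in its last state.

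For $\delta\in(0,1)$, a game is *$\delta$-discounted* if it has one player, each edge of the graph has a nonnegative integer reward, and a run with rewards $\rho_0,\rho_1,\dots$ has utility $\sum_t\delta^t\rho_t$.

### 2.2. Monomorphisms and width

With singleton information sets, Streufert's continuity conditions hold automatically. So by his Definition 3.4, a morphism from $\Gamma$ to $\Gamma'$ is a map $\tau$ of nodes with four properties.

- (M1) It sends edges to edges.
- (M2) It sends end nodes to end nodes.
- (M3) For some map $\iota$ of players, it sends the nodes of each player $i$ to nodes of $\iota(i)$.
- (M4) $U_i(Z_1)\le U_i(Z_2)$ implies $U'_{\iota(i)}(\zeta(Z_1))\le U'_{\iota(i)}(\zeta(Z_2))$.

Here $\zeta(Z)$ is the target run that goes to the image of the source root and then follows the image of $Z$. Roots need not be preserved. By Streufert 2026, Proposition 4.2, *a morphism is monic in **Gm** iff $\zeta$ is injective*.

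The *width* of a morphism is $\sup_{x'}|\tau^{-1}(x')|\in\{1,2,\dots,\infty\}$.

### 2.3. Systems and simulations

A *causal map* between graphs without terminal states is a map of finite paths that preserves lengths and prefixes. It extends to infinite paths, and it is *lossless* if that extension is injective. Its *width* is the supremum, over finite target paths, of the number of preimages.

**Definition 2.2.** A *system* is a graph without terminal states whose edges carry letters. No edge enters its initial state, exactly one edge leaves that state, and this is the only edge with the letter $\mathsf{start}$. A *simulation* is a causal map between systems that preserves letters.

Letters can be encoded in a game by either players or utilities.

**Proposition 2.3.** *Fix a finite alphabet and $\delta\in(0,1)$. From each system $S$ one can compute a two-player finite-state game $G(S)$ with zero utilities, and a $\delta$-discounted finite-state game $G_\delta(S)$. For all systems $S,T$ and all $w\le\infty$, the following are equivalent.*

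*(a) There is a lossless simulation from $S$ to $T$ of width $w$.*

*(b) There is a monomorphism from $G(S)$ to $G(T)$ of width $w$.*

*(c) There is a monomorphism from $G_\delta(S)$ to $G_\delta(T)$ of width $w$.* (Proof B.1.)

In $G(S)$, the second player has only forced moves. Their role is to spell the letters.

## 3. Lower Bounds

### 3.1. Faulty counter programs

A *program* has six counters $c_1,\dots,c_6$ and finitely many lines, one of which is initial. Each line is either "increment $j$ and go to $\ell'$" or "test $j$, with zero branch $\ell'$ and decrement branch $\ell''$".

**Definition 3.1.** A *computation* is an infinite execution that starts at the initial line with zero counters and obeys these rules.

- An increment adds one to $c_j$.
- A zero branch is allowed only if $c_j=0$. It changes no counter.
- A decrement branch is always allowed. It either *succeeds*, lowering a positive $c_j$ by one, or *fails*, changing no counter.

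A computation is *fair* if each counter is zero infinitely often or is lowered infinitely often. Its *size* is the supremum over time of $c_1+\dots+c_6$.

Execution without failures is deterministic, and is called *exact*. A *two-counter machine* has lines of the same two types and a noninitial halting line, and it runs exactly from zero counters. Its halting problem is $\Sigma^0_1$-complete (Minsky 1967).

**Proposition 3.2.** *From a two-counter machine $M$ one can compute programs $P_M$ and $P'_M$ such that the following hold.*

*(a) $P_M$ has a fair computation iff $M$ never halts.*

*(b) $P'_M$ has a fair computation of finite size iff $M$ halts. If $M$ halts after $h$ steps, the least such size is between $h$ and $2h+1$.* (Proof C.1.)

### 3.2. The fixed target

Throughout, $j\in\{1,\dots,6\}$, $k\in\{0,\dots,6\}$, and $i\in\{0,1\}$. The letters are
$$\mathsf{start},\ \mathsf{inc}_j,\ \mathsf{test}_j,\ \mathsf{zero},\ \mathsf{dec}_j,\ \mathsf{probe},\ \mathsf{badge}_k,\ \mathsf{mark}_i.$$

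The target system $T^*$ has the nineteen states init, hub, yes$_j$, no, bin$_j$, ray, fork$_i$, and free. Its edges are as follows.

- (T1) $\text{init}\xrightarrow{\mathsf{start}}\text{hub}$.
- (T2) $\text{hub}\xrightarrow{\mathsf{inc}_j}\text{hub}$, $\ \text{hub}\xrightarrow{\mathsf{test}_j}\text{yes}_j$, and $\text{hub}\xrightarrow{\mathsf{test}_j}\text{no}$.
- (T3) $\text{yes}_j\xrightarrow{\mathsf{zero}}\text{hub}$, $\ \text{no}\xrightarrow{\mathsf{dec}_j}\text{hub}$, and $\text{no}\xrightarrow{\mathsf{dec}_j}\text{bin}_j$.
- (T4) $\text{yes}_j\xrightarrow{\mathsf{probe}}\text{fork}_0$, $\ \text{no}\xrightarrow{\mathsf{probe}}\text{fork}_0$, and $\text{bin}_j\xrightarrow{\mathsf{probe}}\text{ray}$.
- (T5) $\text{ray}\xrightarrow{\mathsf{probe}}\text{ray}$, $\ \text{fork}_i\xrightarrow{\mathsf{probe}}\text{fork}_0$, $\ \text{fork}_i\xrightarrow{\mathsf{probe}}\text{fork}_1$, and $\text{fork}_i\xrightarrow{\mathsf{mark}_i}\text{fork}_i$.
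- (T6) Each of hub, yes$_j$, no, and bin$_j$ has an edge to free for every letter, other than $\mathsf{start}$, that labels none of its outgoing edges above. There are two exceptions: yes$_j$ has no $\mathsf{badge}_j$ edge, and bin$_j$ has no $\mathsf{badge}_k$ edge for $k\ne j$.
- (T7) The state free has two loops for every letter other than $\mathsf{start}$.

Now take a program $P$ with initial line $\ell_0$. Its *locations* are its lines, together with an extra location $\ell^?$ for each test line $\ell$. An increment line gives the *arrow* $\ell\xrightarrow{\mathsf{inc}_j}\ell'$. A test line gives the arrows $\ell\xrightarrow{\mathsf{test}_j}\ell^?$, $\ell^?\xrightarrow{\mathsf{zero}}\ell'$, and $\ell^?\xrightarrow{\mathsf{dec}_j}\ell''$.

The source system $S_P$ has the states init, block, ray, fork$_i$, and $(\ell,k)$ for each location $\ell$. Its edges are as follows.

- (S1) $\text{init}\xrightarrow{\mathsf{start}}(\ell_0,0)$.
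- (S2) $(\ell,k)\xrightarrow{a}(\ell',k)$ for each arrow $\ell\xrightarrow{a}\ell'$.
- (S3) $(\ell,0)\xrightarrow{\mathsf{inc}_j}(\ell',j)$ for each arrow $\ell\xrightarrow{\mathsf{inc}_j}\ell'$, and $(\ell,0)\xrightarrow{\mathsf{test}_j}\text{block}$ for each line $\ell$ that tests $j$.
- (S4) $(\ell,k)\xrightarrow{\mathsf{badge}_k}\text{ray}$ and $(\ell,k)\xrightarrow{\mathsf{probe}}\text{ray}$.
- (S5) $\text{block}\xrightarrow{\mathsf{probe}}\text{fork}_0$, together with the edges (T5).

Call a finite source path a *$k$-token* if it ends in some $(\ell,k)$, and a *blocker* if it ends in block. Under a simulation, a source path *sits on* its image.

The number of $j$-tokens that sit together with the $0$-token represents $c_j$. At a test, the $0$-token produces a blocker. The blocker uses up all the probe runs behind one of the two $\mathsf{test}_j$ edges, so every token must take the other edge. The simulation is thereby forced to choose one branch of the program for all the tokens.

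**Proposition 3.3.** *Let $P$ be a program, and allow $w$ and $n$ to be infinite.*

*(a) If there is a lossless simulation from $S_P$ to $T^*$ of width $w$, then $P$ has a fair computation of size at most $w-1$.*

*(b) If $P$ has a fair computation of size $n$, then there is a lossless simulation from $S_P$ to $T^*$ of width at most $2(n+1)$.* (Proof C.2.)

### 3.3. Undecidability

**Proposition 3.4.** *Let $\mathcal C$ be either the class of two-player finite-state games with zero utilities, or the class of $\delta$-discounted finite-state games for a fixed $\delta\in(0,1)$. There is a game $\Gamma^*\in\mathcal C$, and an algorithm taking each two-counter machine $M$ to games $\Gamma_M,\Gamma'_M\in\mathcal C$, such that the following hold.*

*(a) There is a monomorphism from $\Gamma_M$ to $\Gamma^*$ iff $M$ never halts.*

*(b) There is a finite-width monomorphism from $\Gamma'_M$ to $\Gamma^*$ iff $M$ halts. If $M$ halts after $h$ steps, the least width is between $h$ and $4h+4$.*

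*(c) Among games in $\mathcal C$ with a finite-width monomorphism to $\Gamma^*$, the least width is bounded by no computable function of the game's presentation.* (Proof C.3.)

## 4. Upper Bounds

A monomorphism is an infinite object subject to conditions on uncountably many runs. Nonetheless, for regular utilities, its nonexistence always has a finite certificate.

**Proposition 4.1.** *Consider pairs of finite-state games with regular utilities.*

*(a) The existence of a morphism is decidable.*

*(b) Given also an integer $k$, the existence of a monomorphism of width at most $k$ is decidable.*

*(c) The pairs with no monomorphism are computably enumerable.* (Proof D.4.)

Part (b) makes the pairs with a finite-width monomorphism computably enumerable. Since zero utilities are regular, Propositions 3.4 and 4.1 give the following.

**Proposition 4.2.** *For finite-state games with regular utilities, the existence of a monomorphism is $\Pi^0_1$-complete, and the existence of a finite-width monomorphism is $\Sigma^0_1$-complete. Both statements remain true with two players, zero utilities, and one fixed target.*

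For regular utilities, undecidability requires source nodes from which play cannot end.

**Proposition 4.3.** *Suppose a finite-state game has $n$ states and an end node is reachable from each of its nodes. Then every monomorphism from it to a finite-state game with at most $D\ge1$ actions per node has width at most $D^n$. Hence for such sources, and regular utilities, the existence of a monomorphism is decidable.* (Proof D.5.)

## Appendix A. Examples

Both examples have one player and zero utility.

### A.1. Delay

Let the source be the complete infinite 4-ary tree, and the target the complete infinite binary tree. Write each source action as two bits, and let the target play these bits one per period. This is a monomorphism. Yet every morphism sends the $4^n$ nodes at depth $n$ into a set of $2^n$ nodes, so every morphism has infinite width.

### A.2. Packing

Let the source root have $m$ successors, followed respectively by $a_1,\dots,a_m\ge1$ end nodes. Let the target root have $k$ successors, each followed by $B$ end nodes. A monomorphism exists iff items of sizes $a_1,\dots,a_m$ fit into $k$ bins of capacity $B$. Bin packing is strongly NP-complete (Garey and Johnson 1979), so the problem is already NP-hard for explicitly listed finite trees.

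## Appendix B. For Definition of the Problem

**Proof B.1 (for Proposition 2.3).** Number the letters by distinct integers $N(a)\ge2$.

*(a) ⇔ (b).* To form $G(S)$, subdivide each edge with letter $a$ by $N(a)$ new states. Player 1 controls the old states and player 2 the new ones.

Take a morphism from $G(S)$ to $G(T)$. The source has two consecutive nodes of player 2, and the target has no two consecutive nodes of player 1. So $\iota(2)=2$. The source has an infinite run, and the target has no infinite walk of player-2 nodes. So $\iota(1)=1$.

Therefore each subdivided edge goes to a subdivided edge of the same length, which has the same letter. In particular the $\mathsf{start}$ edge is preserved, and so is the root. Thus the morphism is the subdivision of a simulation.

Conversely, the subdivision of any simulation satisfies (M1)–(M4). Runs correspond to infinite paths. The preimages of a node within the last edge of a target path $\pi$ correspond to the preimages of $\pi$. So monomorphisms correspond to lossless simulations of the same width.

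*(a) ⇔ (c).* Choose an integer $R\ge1/\delta$ with $R\ge N(a)$ for all $a$. Choose $K$ with $(R+1)\delta^K<1$. To form $G_\delta(S)$, replace each edge with letter $a$ by $K$ consecutive edges with rewards $N(a),0,\dots,0$. Then add three states:

- a terminal state;
- a *ruler* state, with loops of rewards $0,1,\dots,R$ and one zero-reward edge to the terminal state;
- a new initial state with four zero-reward edges, of which two lead to the terminal state, one to the ruler, and one to the old initial state.

*Claim 1: All utilities lie in $\delta J$, where $J=[0,R/(1-\delta)]$, and the utilities of finite runs are dense in $\delta J$.* The first statement holds because rewards are at most $R$. The interval $\delta J$ has length at least 1, so $J=\bigcup_{d=0}^R(d+\delta J)$. Iterating, each point of $J$ equals $\sum_t\delta^td_t$ for some $d_t\in\{0,\dots,R\}$. Finite runs through the ruler realize $\delta$ times the partial sums.

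*Claim 2: Two runs through subdivided systems have equal utility iff they spell the same word.* A first difference contributes at least 1, before discounting. All later differences contribute at most $R\delta^K/(1-\delta^K)<1$ on the same scale.

Now take a monomorphism $\tau$ from $G_\delta(S)$ to $G_\delta(T)$.

*Claim 3: $\tau$ preserves the root and the utility of every run.* The source root has two end successors, whose images are distinct. Only the target root has two end successors, so the root is preserved.

The finite runs of a given length form the same finite set in both games, with the same utilities. So $\zeta$ permutes this set. List the set in nondecreasing order of utility. By (M4) the images are also in nondecreasing order, so the two lists of utilities agree term by term. Thus finite runs keep their utilities.

If some run had $U(Z)\ne U'(\zeta(Z))$, Claim 1 would give a finite run with utility strictly between the two. This would contradict (M4).

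*Claim 4: $\tau$ sends the copy of $S$ into the copy of $T$.* The ruler nodes are the nonroot nodes with an end successor, and each has exactly one. So $\tau$ maps ruler nodes injectively to ruler nodes, and therefore bijectively at each depth. Hence every infinite ruler run of the target is the image of a ruler run of the source. Injectivity of $\zeta$ then prevents the top node of the copy of $S$ from going to a ruler node. By (M1) it cannot go to an end node.

By Claims 2–4, $\tau$ restricts to the subdivision of a lossless simulation, and it is injective elsewhere. Conversely, a subdivided lossless simulation extends by the identity to a utility-preserving monomorphism. Widths agree in both directions. ∎

## Appendix C. For Lower Bounds

**Proof C.1 (for Proposition 3.2).** Name the six counters $x,y,t,s,b,f$, where $x$ and $y$ are the counters of $M$. Define four subroutines.

- *Move$(u,v)$* tests $u$. On the zero branch it exits. On the decrement branch it increments $v$ and repeats.
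- *Clear* is Move$(x,s)$, then Move$(y,s)$, then Move$(t,s)$.
- *Trap* increments $f$ forever.
- *Trial* is $M$ with three changes. First, an increment of $t$ is inserted before each nonhalting line. Second, each increment of $x$, $y$, or $t$ is preceded by a test of $s$, whose decrement branch proceeds and whose zero branch takes the *overflow* exit. Third, each decrement branch of $x$ or $y$ is followed by an increment of $s$. The halting line of $M$ is the *halt* exit.

Let $B=x+y+t+s$.

*Claim 1: A completed pass through Trial or Clear raises $B$ by the number of failures in that pass.* In these subroutines, decrement branches and increments come in consecutive pairs, and all concern $x,y,t,s$.

*Claim 2: Suppose Trial is entered with $x=y=t=0$ and runs exactly. Then it exits. If it exits by halt, then $M$ halts and $t$ is its running time. If $M$ halts after $h$ steps and $B\ge2h$, then it exits by halt.* Trial follows the true run of $M$, while $t$ counts the steps and cannot exceed the entry value of $B$. This proves the first two statements. For the third, $x+y+t<2h$ before each increment of these counters, so each test of $s$ finds $s>0$.

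*(a).* Let $P_M$ consist of four stages.

1. Increment $f$, increment $b$, and run Move$(b,s)$.
2. Run Trial. On halt, go to Trap. On overflow, run Clear.
3. Test $s$. On the decrement branch, increment $b$ and go to stage 2. On the zero branch, go to stage 4.
4. Test $f$. On either branch, go to stage 1.

Suppose $M$ never halts, and consider the exact computation. By Claims 1 and 2, stage 2 always overflows and then restores $s$. So stage 3 brings $s$ down to zero, and stage 1 recurs forever. In each cycle, $b$ is zero after stage 1, the counters $x,y,t,s$ are zero at stage 4, and $f$ is zero after stage 4. The computation is fair.

Conversely, take a fair computation. It enters stage 1 infinitely often, since after a last entry $f$ would stay positive and never be lowered. Hence it avoids Trap and completes every subroutine it enters.

Between stages, $x=y=t=0$. No stage lowers $s+b$, and stage 1 raises it and ends with $b=0$. So $s\ge m$ after the $m$th execution of stage 1.

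Suppose $M$ halts after $h$ steps. Then stage 2 is eventually entered with $s\ge2h$. That Trial overflows, so by Claim 2 it contains a failure. By Claim 1, stage 3 is entered with $s\ge2h+1$. So stage 3 takes the decrement branch, and stage 2 is entered again with $s\ge2h$. By induction, stage 1 never recurs. This is a contradiction.

*(b).* Let $P'_M$ consist of three stages.

1. Increment $f$ and run Clear.
2. Run Trial. On overflow, go to Trap. On halt, go to stage 3.
3. Test $f$. On either branch, go to stage 1.

As before, a fair computation completes the cycle infinitely often. If its size is finite, Claim 1 allows only finitely many failures within Trial and Clear. So some Trial starts with $x=y=t=0$, runs exactly, and exits by halt. By Claim 2, $M$ halts, and the size is at least its running time.

Conversely, suppose $M$ halts after $h$ steps. Let the first Move$(x,s)$ take $2h$ failing decrement branches, and run exactly afterward. Then every Trial starts with $B=2h$ and exits by halt. The size is $2h+1$. In every cycle, $s$ is lowered and each other counter is zero at some time. So the computation is fair. ∎

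**Proof C.2 (for Proposition 3.3).** *(a).* Take a lossless simulation.

*Claim 1: No $j$-token sits on a path ending in yes$_j$. If $k\neq j$, no $k$-token sits on a path ending in bin$_j$.* A $k$-token has a $\mathsf{badge}_k$ extension by (S4), and (T6) omits the required edges.

*Claim 2: At most one token sits on a path ending in bin$_j$.* Every token has an infinite continuation consisting of probes. The state bin$_j$ has only one such continuation.

*Claim 3: If a blocker sits on a path $\pi$ ending in yes$_j$ or no, then no token sits on $\pi$.* After one probe, both the blocker and its image are at fork$_0$. Further probes keep both among the fork states. A source path ending in fork$_i$ has a $\mathsf{mark}_i$ extension, so its image cannot end in fork$_{1-i}$. Thus the probe continuations of the blocker are copied exactly, and they cover every infinite probe continuation of $\pi$. A token on $\pi$ would supply a second preimage for one of them.

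Now build an infinite target path and a computation together. The invariant is that, between lines of the program, the path built so far ends in hub. The source paths on it are one $0$-token and $c_j$ many $j$-tokens for each $j$, all at the current line. This holds after the $\mathsf{start}$ edge.

At an increment of $j$, follow the only $\mathsf{inc}_j$ edge from hub. All tokens follow it, and (S3) adds one $j$-token.

At a test of $j$, the blocker from (S3) takes one of the two $\mathsf{test}_j$ edges. By Claim 3 all tokens take the other. Follow the tokens.

- If they reach yes$_j$, then $c_j=0$ by Claim 1. Follow the only $\mathsf{zero}$ edge. All tokens return to hub, and this is a legal zero branch.
- If they reach no, follow the $\mathsf{dec}_j$ edge to hub. The only other $\mathsf{dec}_j$ edge leads to bin$_j$. By Claims 1 and 2, it receives either one $j$-token or nothing. This is a decrement branch that succeeds or fails.

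The result is a computation with $1+\sum_jc_j\le w$ at all times.

Suppose it is unfair for counter $j$. Then from some time on, $c_j$ is positive and never lowered. A $j$-token present at that time extends by (S2) along the whole target path, and so does the $0$-token. These are two infinite source paths with one image, which is a contradiction.

*(b).* Take a fair computation of size $n$. Its *spine* is the target path that begins with $\mathsf{start}$ and then traces the computation. It takes the $\mathsf{inc}_j$ loop for an increment, goes through yes$_j$ to hub for a zero branch, and goes through no to hub for a decrement branch.

Put the first $0$-token on the $\mathsf{start}$ edge. Extend each token on the spine as follows.

- An extension by the spine's next letter stays on the spine, with two exceptions. A blocker takes the other $\mathsf{test}_j$ edge. At a successful decrement of $j$, the oldest $j$-token takes the edge to bin$_j$.
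- An extension by any other letter takes the unique target edge with that letter. Such a letter is a badge, a probe, or the letter of the branch not taken. The only missing edge is $\mathsf{badge}_j$ at yes$_j$, and it is not needed because $c_j=0$ there.

The spine then carries one $0$-token and $c_j$ many $j$-tokens. Each edge that leaves the spine receives a finite number $m\le n+1$ of source paths. If $m\ge1$, one of four cases applies. In each, the simulation is completed beyond that edge, losslessly and with width at most $2m$.

*Case 1: The edge leads to free.* Choose $q$ with $m\le2^q<2m$, and give the $m$ paths distinct $q$-bit names. Each source state has at most two outgoing edges with a given letter. Number them with bits, and do the same for each pair of loops in (T7).

A continuation of one of the $m$ paths determines a bit sequence, namely its name followed by the numbers of its edges. Send its $r$th edge to the loop that has the same letter and whose number is the $r$th bit. This map is causal. An infinite image determines all letters and bits, and hence the source path. A finite image determines all but the last $q$ bits, so it has at most $2^q$ preimages.

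*Case 2: The edge leads to fork$_0$.* All $m$ source paths end in ray, so each has one infinite continuation. Send these along $m$ distinct infinite probe paths.

*Case 3: The edge leads to yes$_j$ or no.* It carries a single blocker. Send the blocker's probe to fork$_0$, and then copy the edges (T5).

*Case 4: The edge leads to bin$_j$.* It carries a single $j$-token. Send the token's probe continuation along ray. Its other extensions have distinct letters, each of which leads from bin$_j$ to free. Apply Case 1 with $m=1$ to each.

It remains to consider infinite source paths that never leave the spine. A $j$-token has finitely many older $j$-tokens on the spine. So it leaves if $c_j$ is lowered infinitely often. It has also left by any later time at which $c_j=0$. By fairness, only the path of the $0$-token stays forever.

Infinite paths that leave the spine by different edges have different images. Hence the simulation is lossless, with width at most $2(n+1)$. ∎

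**Proof C.3 (for Proposition 3.4).** Obtain $\Gamma^*$, $\Gamma_M$, and $\Gamma'_M$ by applying $G$, or $G_\delta$, to the systems $T^*$, $S_{P_M}$, and $S_{P'_M}$. Parts (a) and (b) follow from Propositions 2.3, 3.2, and 3.3. By (b), a computable bound on the least width would give a computable bound on the running times of halting machines. That would decide the halting problem, which proves (c). ∎

## Appendix D. For Upper Bounds

A deterministic parity automaton assigns its states priorities in $\{0,\dots,d\}$. It accepts when the largest priority seen infinitely often is even.

Let $S$ and $T$ be graphs without terminal states, and let $\mathcal A$ be such an automaton reading pairs of their edges. An *$\mathcal A$-map* is a causal map $\sigma$ such that $\mathcal A$ accepts $(Z,\sigma(Z))$ for every infinite path $Z$.

**Lemma D.1.** *From two finite-state games with regular utilities, one can compute finitely many triples $(S,T,\mathcal A)$ with the following properties. A morphism exists iff some triple has an $\mathcal A$-map. A monomorphism of width $w$ exists iff some triple has a lossless $\mathcal A$-map of width $w$.*

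*Proof.* Add one loop at each terminal state of both graphs, so that runs become infinite paths. Form one triple for each choice of

- a reachable target state $q$, which becomes the initial state of $T$;
- a map $\iota$ of players;
- for each source player $i$, a nondecreasing map $\varphi_i$ from the values of $u_i$ to the values of $u'_{\iota(i)}$.

The automaton checks two conditions on a pair $(Z,Z')$. First, at every time, the two states were either both terminal, or both nonterminal with players related by $\iota$. Second, $u'_{\iota(i)}(\mathrm{Inf}(Z'))=\varphi_i(u_i(\mathrm{Inf}(Z)))$ for each $i$. A deterministic Muller automaton can check both, and it converts effectively to a parity automaton (Thomas 1997).

The state $q$ is the last state of the image of the root. The path leading to $q$ does not affect regular utilities. Causality and the first condition express (M1)–(M3). Condition (M4) implies that equal utilities go to equal utilities, so it is equivalent to the second condition for some $\varphi_i$. Finally, a lossless $\mathcal A$-map has at most one preimage for a path ending in a formerly terminal state, so the added loops do not change widths. ∎

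Fix a triple. The following auxiliary game is played by Packer and Tracker.

A *pebble* is a triple $(s,v,p)$ consisting of a state of $S$, a state of $\mathcal A$, and a priority. A *position* is a state $q$ of $T$ together with a finite multiset of pebbles. The initial position has the initial state of $T$ and the single pebble $(s_0,v_0,0)$, where $s_0$ and $v_0$ are initial.

In one *step*, Packer chooses an edge $e'$ leaving $q$ for each pebble $(s,v,p)$ and each edge $e$ leaving $s$. She places on $e'$ the child pebble $(s',v',\max\{p,p'\})$. Here $s'$ is the head of $e$, $v'$ is reached from $v$ by reading $(e,e')$, and $p'$ is the priority of $v'$. Tracker then picks an edge leaving $q$. Its head and the pebbles on it form the new position.

Steps are grouped into *rounds*. At the start of a round, each pebble's third component is noted as its *tag* and then reset to 0. Packer must announce a *plan* for her steps. Whatever Tracker does, the plan must stop after a positive finite number of steps, at a position whose pebbles descend from at most one starting pebble.

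Packer loses if she has no plan. She wins if a round stops with no pebbles. Otherwise, the tag of the common ancestor is the *priority of the round*, and a new round begins. She wins an infinite play iff the largest round priority that occurs infinitely often is even.

**Lemma D.2.** *A lossless $\mathcal A$-map exists iff Packer wins from the initial position.*

*Proof.* Pebbles represent finite source paths, and Tracker's choices form a target path. In an infinite play, the common ancestors of successive rounds extend one another. So they determine an infinite source path $Z$. Let $Z'$ be Tracker's path. The priority of round $r+1$ is the largest priority that $\mathcal A$ meets on $(Z,Z')$ during round $r$. Hence

(∗) Packer wins an infinite play iff $\mathcal A$ accepts $(Z,Z')$.

Suppose $\sigma$ is a lossless $\mathcal A$-map, and let Packer place pebbles according to $\sigma$. Consider the start of a round. Suppose arbitrarily long choices by Tracker retain descendants of two starting pebbles. By König's lemma, some infinite target path does so at every depth. Along it, the finite set of starting pebbles that still have descendants decreases, so two of them have descendants at every depth. König's lemma then gives two infinite source paths with the same image, which is impossible.

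So Packer can always stop after a fixed number of steps. In an infinite play, $Z'=\sigma(Z)$, and she wins by (∗).

Conversely, take a winning strategy. A target path determines Tracker's choices. So the plans used against all his choices together place each finite source path on exactly one target path. This defines a causal map $\sigma$.

Given an infinite source path $Z$, let Tracker follow $\sigma(Z)$. A prefix of $Z$ is always among the pebbles, so the play is infinite and its common ancestors are prefixes of $Z$. By (∗), $\mathcal A$ accepts $(Z,\sigma(Z))$. Moreover, the play depends only on $\sigma(Z)$ and determines $Z$. So $\sigma$ is lossless. ∎

For a finite set $Q$, order $Q\times\mathbb N^m$ by equality in $Q$ and componentwise comparison in $\mathbb N^m$. A *downset* is a downward-closed subset. By Dickson 1913, every subset has finitely many minimal elements. So every downset is the complement of the upward closure of a finite set, which will be called a *code* for it. Also, every decreasing sequence of downsets stabilizes.

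Call a monotone operator $H$ on tuples of downsets, with downsets as values, *refutable* if the relation $c\notin H(X_0,\dots,X_n)$ is computably enumerable (c.e.) in $c$ and codes for the arguments.

**Lemma D.3.** *If $H$ is refutable, so are its least and greatest fixpoints $\mu X_0.H$ and $\nu X_0.H$, as operators in the remaining arguments. The enumerations are obtained effectively.*

*Proof.* Suppress the remaining arguments. Downsets are closed under arbitrary unions and intersections, so both fixpoints are downsets. They are monotone in the suppressed arguments.

Since $H(X)$ is a downset, $H(X)\subseteq Y$ holds iff no element of a code for $Y$ lies in $H(X)$. Thus this inclusion is c.e. in the codes.

Now $c\notin\mu X.H$ iff some downset $Y$ satisfies $H(Y)\subseteq Y$ and $c\notin Y$. This is c.e.

Next, $c\notin\nu X.H$ iff there are downsets $Y_0,\dots,Y_r$ such that $Y_0$ is the whole space, $H(Y_i)\subseteq Y_{i+1}$ for each $i<r$, and $c\notin Y_r$. The condition suffices because each $Y_i$ contains $\nu X.H$, by induction. It is necessary because the iterates of $H$ from the whole space decrease, and so reach $\nu X.H$ in finitely many steps. This condition is also c.e. ∎

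**Proof D.4 (for Proposition 4.1).** By Lemma D.1, it suffices to treat one triple.

*(a).* An $\mathcal A$-map is a winning strategy in the finite parity game in which one side picks edges of $S$ and the other answers with edges of $T$. Such games are decidable (Büchi and Landweber 1969).

*(b).* Represent a causal map of width at most $k$ by labeling each target path with a list of at most $k$ entries, one for each preimage. The root has one entry. Every other entry names an edge of $S$ and points to the entry that it extends in the predecessor's list.

Validity is a local condition: each entry must have exactly one extension for each edge leaving its state, and no others. Infinite source paths correspond to infinite threads of entries. Monadic second-order logic can state that $\mathcal A$ accepts every thread, and that no branch carries two threads. The monadic theory of the tree of paths of a finite graph is decidable, uniformly in the graph (Rabin 1969).

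*(c).* For sets $X_0,\dots,X_d$ of positions, let $\Phi(X_0,\dots,X_d)$ be the set of positions at which Packer has a plan whose every outcome either has no pebbles, or has some round priority $p$ and lies in $X_p$.

The fixpoint description of parity games holds on arbitrary game graphs (Emerson and Jutla 1991; Walukiewicz 2002). It says that Packer's winning set is
$$\eta_dX_d.\ \cdots\ \eta_1X_1.\ \eta_0X_0.\ \Phi(X_0,\dots,X_d),$$
where $\eta_p$ is $\nu$ for even $p$ and $\mu$ for odd $p$.

Positions form a set $Q\times\mathbb N^m$. The operator $\Phi$ is monotone. It takes downsets to downsets, because a pebble and its descendants can be deleted from any plan. So all the fixpoint iterations stay within downsets.

*Claim: $\Phi$ is refutable.* Fix codes for the $X_p$, and fix a position with $r$ pebbles and tags $p_1,\dots,p_r$. Record a situation within the round as $(q,z_1,\dots,z_r)\in Q\times\mathbb N^{mr}$, where $z_i$ counts the descendants of the $i$th pebble.

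Let $Y$ consist of the situations in which either every $z_i$ is zero, or exactly one $z_i$ is nonzero and $(q,z_i)\in X_{p_i}$. This is a decidable downset. For a downset $A$ of situations, let $\mathrm{Pre}(A)$ consist of those in which Packer has a step that leads into $A$ whatever edge Tracker picks. This is a downset. It is decidable from a code for $A$, since there are finitely many possible steps.

Put $A^*=\mu A.(Y\cup\mathrm{Pre}(A))$. These are the situations from which Packer can force arrival in $Y$. By Lemma D.3, nonmembership in $A^*$ is c.e., uniformly in the data. The position lies in $\Phi(X_0,\dots,X_d)$ iff its starting situation lies in $\mathrm{Pre}(A^*)$. This fails iff each of finitely many steps has an outcome outside $A^*$, which is c.e. The claim follows.

Now $d+1$ applications of Lemma D.3 show that nonmembership in Packer's winning set is c.e., uniformly in the triple. Lemma D.2 completes the proof. ∎

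**Proof D.5 (for Proposition 4.3).** The preimages of a target node $x'$ all have the same depth. Choose, for each of them, an end node at most $n$ steps after it. These end nodes are distinct. By (M2) and the injectivity of $\zeta$, their images are distinct end nodes at most $n$ steps after $x'$. There are at most $D^n$ such nodes. Decidability follows from Proposition 4.1(b) with $k=D^n$. ∎
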